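# Stepwise Search with Several Retained Models: Approximation Guarantees, Asymptotically Matching Limits, and the Advantage of Going Backward

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward stepwise elimination keeps one model of each size. Sauk and Sahinidis bounded its accuracy through the supermodularity ratio $\beta$. We study how far such a bound can be improved by any stepwise rule that keeps at most $p$ models of each size and must serve all sufficiently large sizes in one run. For $p=1$, a loss exponential in $\beta$ is unavoidable, even in linear regression and with unlimited computation. With more models, the direction of the search matters. As $\beta\to\infty$, the worst-case number of models needed to retain half of the optimal $R^2$ is $(1+o(1))\beta$ going backward and $(1+o(1))\frac12\beta\log_2\beta$ going forward. In terms of the smallest eigenvalue $\lambda$ of the correlation matrix, the best worst-case ratio is $\Theta(\lambda^{2/(p+2)})$ going forward. Going backward it is $\lambda^{2/(2p+1)}$, for fixed $p$ and up to a polylogarithmic factor. The impossibility results are unconditional. The guarantees are existence results whose constructions use best subsets.

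**Keywords** Regression · Variable selection · Backward elimination · Beam search · Lower bounds

## Introduction

Forward stepwise selection (FSS) and backward stepwise elimination (BSE) produce a model of every size in a single run, and the size is chosen afterwards. Sauk and Sahinidis [14] proved that BSE, started from $n$ features, retains at size $k$ a fraction $(1-\beta/k)^{n-k}$ of the best subset value. Their GPU implementation evaluates all deletions of an iteration as one batch and then discards every candidate but one.

Their guarantee might be improved by a better deletion rule, or by carrying several candidates into the next batch. We determine the limits of both changes. We also ask a worst-case version of a question they examine experimentally: is anything gained by deleting features rather than adding them? With one retained model, the two directions can produce exactly the same paths. With several, they cannot.

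We call the number $p$ of models retained at each size the *width*. Our contributions are the following.

1. For every $\beta>1$ and $p\ge1$, we construct regression problems showing that no backward search can guarantee a ratio above $2^{-(\beta-1)/(p+1/2)}$, even if small sizes are ignored. The ratio $2^{-(1+o(1))\beta/p}$ is attainable on all sizes $k\ge 8p\beta$, where $o(1)$ refers to $p\to\infty$.
2. For forward search, the corresponding ratio is $p^{-(1+o(1))\beta/(2p)}$ as $\beta,p\to\infty$. A fixed ratio therefore requires width $\Theta(\beta)$ going backward and $\Theta(\beta\log\beta)$ going forward. These two orders remain valid when all sizes $k\ge1$ must be served.
3. We find the optimal exponent of $\lambda$ for every fixed width, on sizes $k\ge4/\lambda$. It is $2/(2p+1)$ going backward and $2/(p+2)$ going forward, so $p$ backward models do the work of $2p-1$ forward models. For a single path the ratio is $\Theta(\lambda^{2/3})$, whereas the guarantee for FSS [8] has order $\lambda$.

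The next section gives definitions and reviews earlier work. The third section treats the supermodularity ratio, and the fourth treats the smallest eigenvalue. The last section lists what remains open.

## Literature Review

### Best Subset Selection and Searches of Bounded Width

Let $U$ be a set of $n$ features, and let $f$ be a nondecreasing set function on $U$ with $f(\emptyset)=0$. In a *regression instance*, the features are linearly independent unit columns $\mathbf a_j$ of a matrix $\mathbf A$, and $f(S)=\|P_S\mathbf y\|^2$. Here $P_S$ projects onto the span of the columns in $S$, so $f$ is a constant multiple of $R^2$.

For real $x\ge0$, put
$$v(x)=\max_{|S|\le x}f(S).$$
For each integer $k\le n$, fix an optimal set $O_k$ of size $k$. Put $O_k=U$ for $k>n$.

A *search of width $p$* consists of nonempty families $\mathcal F_0,\dots,\mathcal F_n$, where $\mathcal F_k$ contains at most $p$ sets of size $k$. We call $k$ the *level*.

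- The search is *backward* if, for $k<n$, every member of $\mathcal F_k$ is contained in a member of $\mathcal F_{k+1}$.
- It is *forward* if, for $k>0$, every member of $\mathcal F_k$ contains a member of $\mathcal F_{k-1}$.

The search has *ratio $r$* on a range of sizes if $\max_{S\in\mathcal F_k}f(S)\ge r\,v(k)$ throughout that range. The families may be chosen with full knowledge of $f$. The definition covers BSE, FSS, and beam search [16] with any scoring rule.

In constructing a backward search, it is enough to use sets of size *at most* $k$ at level $k$. Indeed, start with $U$ at level $n$ and work downward, enlarging each set to size $k$ inside an enlarged set of level $k+1$ that contains it.

A *list* is a sequence of features in which repetitions and blanks are allowed. By the same enlargement, the prefixes of one list give a search of width one, which is both backward and forward. Hence $p$ lists give a forward search of width $p$.

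### Supermodularity and the Smallest Eigenvalue

We say that $f$ has *supermodularity ratio at most $\beta$* if
$$\sum_{j\in S}\bigl(f(T)-f(T\setminus\{j\})\bigr)\le\beta\bigl(f(T)-f(T\setminus S)\bigr)\qquad(S\subseteq T\subseteq U).\tag{1}$$
We do not restrict $|S|$, so our examples also satisfy the size-indexed definition in [14]. Our guarantees, like the proof in [14], use only the case $S=T$.

If $\mathbf A^{\mathsf T}\mathbf A\succeq\lambda I$, then (1) holds with $\beta=1/\lambda$, as shown by Thiery and Ward [17]. Under the same condition, Das and Kempe [8] proved that FSS has ratio $1-e^{-\lambda}$. BSE finds a best subset when the optimal residual is sufficiently small [1, 7].

### Nested Solutions

It has long been known that best subsets need not be nested and that stepwise methods suffer as a result [3, 13]. Bernstein et al. [4] quantified this effect under the name *incremental maximization*. Their results give one ordering with ratio about $1/2.618$ for *accountable* functions, a class that includes the case $\beta=1$. Disser et al. [10] showed that one cannot exceed $1/2.246$ on this class, and a relaxed form of accountability is treated in [11]. For submodular functions, Bienkowski et al. [6] recently obtained $1/1.373$. All of these results concern a single ordering.

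From this literature we borrow the *doubling list* $O_1,O_2,O_4,\dots$. Its first $k\ge1$ entries contain some $O_K$ with $K>k/4$.

Three other ideas have precedents. Our forward constructions assign geometrically growing tasks in rotation, as in the scheduling of contract algorithms [5]. Our backward construction uses a binary merging schedule and leads to the constant $\ln4$, which also appears in interval splitting [9] and online checkpointing [2]. Lemma 5 is a nested variant of randomized sparsification [15]. We are not aware of earlier tight bounds for searches of width $p$ in subset selection, or of a separation between the two directions in this model.

## Analysis in Terms of the Supermodularity Ratio

### Limits for Every Stepwise Rule

Let $W(p)$ be the positive solution of $We^W=p$. Then $W(p)\sim\ln p$ as $p\to\infty$.

**Theorem 1** *Let $\beta>1$, $p\ge1$, and $k_0\ge1$. If*
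$$r>2^{-(\beta-1)/(p+1/2)},$$
*there is a regression instance with supermodularity ratio at most $\beta$ on which no backward search of width $p$ has ratio $r$ on the sizes $k\ge k_0$. The same holds for forward searches if*
$$r>e^{-(\beta-1)W(p)/(2p)}.$$

*Proof* Put $\alpha=(\beta-1)/2$. Choose a rational $g>1$ with $g^{-\alpha}<r$, such that $g<4^{1/(p+1/2)}$ in the backward case and $g<e^{W(p)/p}$ in the forward case. Take disjoint blocks $U_0,\dots,U_{N-1}$ of integer sizes $K_i=K_0g^i\ge k_0$. The number $N$ is fixed below. Writing $x_j=|S\cap U_j|$, define
$$f_0(S)=\sum_jK_j^{-\alpha}x_j^\beta=\sum_jx_j\,(x_j^2/K_j)^\alpha .$$
For $1\le s\le t$, we have
$$s\bigl(t^\beta-(t-1)^\beta\bigr)<\beta s\,t^{\beta-1}\le\beta\bigl(t^\beta-(t-s)^\beta\bigr).$$
Summing over the blocks shows that $f_0$ satisfies (1) strictly whenever $S\neq\emptyset$.

*Realization by regression.* Give each block its own orthogonal coordinate space. For a block of size $K$, use the columns
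$$(1,z,\dots,z^{K-1}),\qquad z=\tau,2\tau,\dots,K\tau,$$
normalized to unit length. They are linearly independent. Choose the response coordinates in this space so that $y_\ell^2=K^{-\alpha}(\ell^\beta-(\ell-1)^\beta)$.

The span of any $x$ of these columns has a basis consisting of divided differences, of orders $0,\dots,x-1$, of the curve $z\mapsto(1,z,\dots,z^{K-1})$. As $\tau\to0$, these converge to the first $x$ coordinate vectors. Thus $f(S)\to f_0(S)$ for every $S$. Fix $\tau>0$ so small that $f$ satisfies (1) and that $f(S)\ge rf(U_i)$ implies $f_0(S)>g^{-\alpha}f_0(U_i)$ for all $S$ and $i$.

*Forced sets.* Suppose a search has ratio $r$. For each $i$, some $S_i\in\mathcal F_{K_i}$ has $f_0(S_i)>K_i(K_i/g)^\alpha$. Since the counts $x_j$ of $S_i$ sum to $K_i$, one of them satisfies $x_j^2>K_iK_j/g$. For $j\ne i$, however, $x_j^2\le\min(K_i,K_j)^2\le K_iK_j/g$. Therefore the *core* $C_i=S_i\cap U_i$ satisfies
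$$|C_i|>K_i/\sqrt g.\tag{2}$$

*Forward searches.* Take $N=p+1$. By (2) and the choice of $g$,
$$|S_i\setminus U_i|<(1-g^{-1/2})K_p\le\tfrac12K_0\,g^p\ln g<\tfrac12K_0 .$$
Hence $|S_i\cap S_j|<K_0$ for $i\ne j$. But each $S_i$ contains a member of $\mathcal F_{K_0}$, and two of them must contain the same one. This is a contradiction.

*Backward searches.* For every member of the search below level $n$, fix a member of the next level that contains it. At level $k$, group the cores $C_i$ with $K_i\le k$ according to the member of $\mathcal F_k$ reached from $S_i$. There are at most $p$ groups, and they can only merge as $k$ increases. The cores are disjoint, so the total size $m(G)$ of the cores in a group $G$ is at most $k$. Consequently,
$$\Phi_k=\sum_G\ln\frac{k}{m(G)}\ge0 .$$

This potential changes in three ways. Replacing $k$ by $k+1$ adds at most $p\ln\frac{k+1}{k}$. Introducing a new core as its own group adds at most $\frac12\ln g$, by (2). Merging two groups of sizes $m$ and $m'$ at a level $k\ge m+m'$ adds
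$$\ln\frac{mm'}{k(m+m')}\le\ln\frac{mm'}{(m+m')^2}\le-\ln4 .$$

By level $K_{N-1}$, all $N$ cores have been introduced and at least $N-p$ pairwise merges have occurred. Thus
$$0\le N\left(p+\tfrac12\right)\ln g-(N-p)\ln4 .$$
Since $g^{p+1/2}<4$, this fails for large $N$. □

For $p=1$, Theorem 1 shows that no elimination order can guarantee more than $2^{-2(\beta-1)/3}$ on all large sizes.

### Approximation Guarantees

**Theorem 2** *Let $f$ be a nondecreasing set function with $f(\emptyset)=0$ and supermodularity ratio at most $\beta$, where $\beta\ge1$. For every $p\ge1$, there are a backward search and a forward search of width $p$ whose ratios on the sizes $k\ge8p\beta$ are, respectively,*
$$2^{-\left(1+O\left(\frac{\log 2p}{p}\right)\right)\beta/p}\qquad\text{and}\qquad(128p)^{-(1+1/p)\beta/(2p)} .$$
*The implied constant is absolute.*

Let $O_K[k]$ be the set of size $\min(k,K)$ obtained by running BSE from $O_K$. As in [14], inequality (1) shows that a deletion from a set of size $j$ loses at most a fraction $\beta/j$ of its value. Let $q\ge1$ and $b=(1+1/q)\beta$. For $j>(q+1)\beta$,
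$$-\ln(1-\beta/j)\le\frac{\beta}{j-\beta}\le\frac bj\le b\ln\frac{j}{j-1}.$$
Therefore
$$v(k)\ge f(O_K[k])\ge(k/K)^b\,v(K)\qquad\bigl((q+1)\beta\le k\le K\le n\bigr).\tag{3}$$

The first lemma divides the sizes into segments, each served by one such run.

**Lemma 1** *Let $0<r<1$, and let $s_1$ be an integer with $(q+1)\beta\le s_1\le n$. The sizes from $s_1$ to $n$ can be divided into consecutive segments with initial points $s_1<s_2<\cdots$ satisfying $s_{i+1}\ge r^{-2/b}s_i$, so that segment $i$ contains a size $K_i$ with*
$$\min(1,k/K_i)^b\,v(K_i)\ge r\,v(k)\quad\text{for every }k\text{ in segment }i.\tag{4}$$

*Proof* Given $s=s_i$, let $K=K_i$ be the largest integer in $[s,n]$ such that $(k/K)^bv(K)\ge r\,v(k)$ for all integers $k\in[s,K]$. Let $s'=s_{i+1}$ be the least size with $r\,v(s')>v(K)$. If there is none, the segment extends to $n$. This gives (4).

If $s'$ exists, then $K+1\le s'$, and $K+1$ violates the defining condition at some $k\in[s,K]$. Together with (3), this gives
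$$\left(\frac{s}{s'}\right)^bv(s')\le\left(\frac{k}{K+1}\right)^bv(K+1)<r\,v(k)\le r\,v(K)<r^2v(s').\qquad\square$$

The next two lemmas concern segments with $s_{i+1}\ge g s_i$ for some $g>1$, with a size $K_i$ chosen in each.

**Lemma 2** *Suppose $g\ge2^{1/m}$ for an integer $m\ge1$, and put $H=\lceil\log_2m\rceil$. There is a backward search of width $2m+3H+5$ that, at every level $k$ of segment $i$, has a member containing $O_{K_i}[k]$.*

*Proof* For $j\ge1$, let $h(j)$ be the largest $h\le H$ such that $2^h$ divides $j$. During segment $i$, consider the indices $1,\dots,i-1$. Call the gap $j$, between indices $j$ and $j+1$, *closed* if
$$i-1-j\ge2^{h(j)}+(h(j)+1)m,$$
and *open* otherwise. The open gaps divide the indices into runs.

At level $k$ of segment $i$, retain $O_{K_i}[k]$ and, for each run, the union of the sets $O_{K_\ell}$ with $\ell$ in that run. Below $s_1$, retain the empty set. Closed gaps stay closed, so each retained set is contained in one at the next level.

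We check that each union has size at most $s_i$. For $\ell<i$,
$$K_\ell<s_{\ell+1}\le2^{-(i-1-\ell)/m}s_i,$$
which settles runs with one index. In a longer run, let $h$ be the largest value of $h(\cdot)$ on its gaps, and let $j$ be the last gap attaining it. Every index $\ell$ of the run is at most $j+2^h$, so $i-1-\ell\ge(h+1)m$.

- If $h<H$, every index also exceeds $j-2^h$. There are at most $2^{h+1}$ indices, each contributing at most $2^{-h-1}s_i$.
- If $h=H$, the total is at most $2^{-H-1}s_i/(1-2^{-1/m})\le2^{-H}m\,s_i\le s_i$.

It remains to count the open gaps. For $h<H$, at most $\frac32+(h+1)m/2^{h+1}$ of them have $h(j)=h$. At most $H+3$ have $h(j)=H$. Since $\sum_{h\ge0}(h+1)/2^{h+1}=2$, there are at most $2m+3H+3$ open gaps. The number of retained sets exceeds this by at most two. □

**Lemma 3** *Put $\eta=g/(g^p-1)$, and suppose $\eta<1$. There are $p$ lists such that, for every $k$ in segment $i$, the first $k$ entries of one list contain $O_{K_i}[\lceil(1-\eta)k\rceil]$. For $i\le p$, they contain $O_{K_i}[k]$.*

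*Proof* For $i=1,2,\dots$, append $O_{K_i}$ to list $i\bmod p$, in the reverse of its BSE deletion order. No entries precede it if $i\le p$. In general, at most $s_i\sum_{\ell\ge1}g^{1-\ell p}=\eta s_i\le\eta k$ entries precede it. □

*Proof of Theorem 2* Take $q=p$ and $s_1=\lceil8p\beta\rceil$. By (3), the doubling list has ratio $4^{-b}$ on the sizes $k\ge s_1$. This proves the forward claim for $p=1$ and the backward claim for $p\le6$.

For the backward claim with $p\ge7$, let $m$ be the largest integer with $2m+3\lceil\log_2m\rceil+5\le p$. Then $2m=p-O(\log p)$. Lemmas 1 and 2, together with (3), give ratio $r=2^{-b/(2m)}$.

For the forward claim with $p\ge2$, take $g=(8p)^{1/p}\le4$ and $r=g^{-b/2}$. Then $\eta\le1/p$. Lemmas 1 and 3, together with (3), give ratio
$$(1-1/p)^b\,r\ge4^{-b/p}(8p)^{-b/(2p)}=(128p)^{-b/(2p)}.\qquad\square$$

**Corollary 1** *Fix $0<r<1$, and let $\beta\to\infty$. The least width that guarantees ratio $r$ above some size threshold independent of the instance is*
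$$(1+o(1))\frac{\beta\ln4}{2\ln(1/r)}\ \text{ going backward},\qquad(1+o(1))\frac{\beta\ln\beta}{2\ln(1/r)}\ \text{ going forward}.$$
*If ratio $r$ is required on all sizes, the least widths are $\Theta(\beta)$ and $\Theta(\beta\log\beta)$. These statements hold both for set functions satisfying (1) and for regression instances satisfying (1).*

*Proof* Put $X=(\beta-1)/(2\ln(1/r))$. Theorem 1 forces $p+\frac12\ge X\ln4$ going backward. Going forward it forces $e^{W(p)}\ge X$, and hence $p\ge X\ln X$. Theorem 2 matches both bounds asymptotically.

To serve all sizes, apply Lemma 1 with $q=1$, ratio $\sqrt r$, and initial size $\lceil8\beta\rceil$. Make each smaller size a segment of its own. Consecutive initial points then grow by at least
$$g=\min\{1+1/(8\beta),\,r^{-1/(2\beta)}\}=e^{\Theta(1/\beta)}.$$
Lemma 2 gives backward width $O(\beta)$.

In Lemma 3, choose $p=O(\beta\log\beta)$ with $p\ge8\beta$ and $\eta\le\beta^{-2}$. The added segments are served exactly. On the others, the ratio is at least $(1-\eta)^{2\beta}\sqrt r$, which exceeds $r$ for large $\beta$. □

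The proofs explain the asymmetry. A backward search can carry many small models inside one large model until they are needed. A forward search must begin assembling a large model long before it reaches that model's size.

## Analysis in Terms of the Smallest Eigenvalue

The designs in Theorem 1 are nearly singular. We now control conditioning by requiring $\mathbf A^{\mathsf T}\mathbf A\succeq\lambda I$, where $0<\lambda\le1$.

### Limits for Every Stepwise Rule

**Theorem 3** *For every $p\ge1$, $k_0\ge1$, and $0<\lambda\le1$, there is a regression instance with $\mathbf A^{\mathsf T}\mathbf A\succeq\lambda I$ on which no forward search of width $p$ has ratio $28\lambda^{2/(p+2)}$ on the sizes $k\ge k_0$. The same holds for backward searches with the ratio $84\lambda^{2/(2p+1)}$.*

*Proof* We use mutually orthogonal blocks. A block of size $K\ge2$ has Gram matrix
$$\mu I-\frac{\mu-\lambda}{K}\mathbf 1\mathbf 1^{\mathsf T},\qquad\mu=\frac{K-\lambda}{K-1}\ge1 .$$
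This matrix has unit diagonal and smallest eigenvalue $\lambda$. Give all columns of the block the same inner product with $\mathbf y$, scaled so that the whole block has value $V$. Any $x$ of its columns then have value
$$\frac{\lambda xV}{\mu(K-x)+\lambda x}\le V\min\left\{1,\frac{\lambda x}{K-x}\right\}.\tag{5}$$

Fix an integer $h\ge\max(k_0,2)$. Take blocks $U_0,\dots,U_p$ with values $M^{2i}$ and the following sizes $K_i$.

- *Forward case:* $M=\lfloor\lambda^{-1/(p+2)}\rfloor$ and $K_i=M^ih$.
- *Backward case:* $M=\lfloor(5p\lambda)^{-1/(2p+1)}\rfloor$, $K_0=4ph$, and $K_i=(4pM+i)h$ for $i\ge1$.

Note that $(5p)^{2/(2p+1)}<3$. If $M\le1$, the stated ratio exceeds one and the claim is trivial. Otherwise the stated ratio is at least $7M^{-2}$, so a search attaining it has sets $S_i\in\mathcal F_{K_i}$ with $f(S_i)\ge7M^{2i-2}$.

The blocks $j<i$ contribute at most $2M^{2i-2}$ to $f(S_i)$. By (5), the blocks $j>i$ contribute at most
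$$\lambda K_i\max_{j>i}\frac{M^{2j}}{K_j-K_i}.$$
In the forward case, this is at most $2\lambda M^{p+i}$. In the backward case, it is at most $5p\lambda M^{2p+1}$ for $i\ge1$ and at most $2\lambda M^{2p-1}$ for $i=0$. Each of these bounds is at most $2M^{2i-2}$.

Block $i$ therefore contributes at least $3M^{2i-2}$. In both cases, (5) gives
$$|S_i\setminus U_i|=K_i-|S_i\cap U_i|\le\lambda M^2K_i/3\le h/3 .$$

In a forward search, two of the sets $S_i$ contain a common member of $\mathcal F_{K_0}$. This is impossible, because their intersection has size at most $2h/3<K_0$.

In a backward search, two of them lie in a common member of $\mathcal F_{K_p}$. This is impossible, because their union has size at least $K_0+K_1-2h/3>K_p$. □

### Values of Incomplete Models

We need estimates for a model that has just been started and for one that is almost complete. The first is due to Das and Kempe [8], and we include its short proof.

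**Lemma 4** *For integers $1\le k\le K\le n$, the first $k$ features chosen by FSS have value at least $\lambda k\,v(K)/(2K)$. Consequently,*
$$v(x')\le\frac{4x'}{\lambda x}\,v(x)\qquad\text{for real }1\le x\le x'.\tag{6}$$

*Proof* For the current set $S$, let $\mathbf e=\mathbf y-P_S\mathbf y$. Then
$$\sum_{j\in O_K\setminus S}\langle\mathbf a_j,\mathbf e\rangle^2\ge\lambda\|P_{S\cup O_K}\mathbf e\|^2\ge\lambda\bigl(v(K)-f(S)\bigr).$$
Adding feature $j$ gains at least $\langle\mathbf a_j,\mathbf e\rangle^2$. After $k$ steps, the value is therefore at least $(1-e^{-\lambda k/K})v(K)\ge\lambda k\,v(K)/(2K)$. Inequality (6) follows from $\lfloor x\rfloor\ge x/2$. □

**Lemma 5** *Every set $O$ of size $K$ has an ordering such that, for every integer $0\le d\le K/8$, omitting the last $d$ features leaves value at least*
$$\frac{f(O)}{1+16d/(\lambda K)} .$$

*Proof* We may assume $K\ge8$ and $V=f(O)>0$. Write $\mathbf u=P_O\mathbf y=\sum_{j\in O}c_j\mathbf a_j$, so that $\sum c_j^2\le V/\lambda$. Let $D$ be the largest power of two not exceeding $K/2$. Let $T_D$ consist of the $D$ features with smallest $|c_j|$. They satisfy $c_j^2\le2V/(\lambda K)$.

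Given $T_{2d}$, divide it into $d$ pairs $\{i,j\}$ and form
$$\mathbf e=\sum_{\{i,j\}}\pm(c_i\mathbf a_i-c_j\mathbf a_j).$$
Averaging over the signs shows that some choice has $\|\mathbf e\|^2\le8dV/(\lambda K)$. After reversing all signs if necessary, $\theta=\langle\mathbf u,\mathbf e\rangle\ge0$.

In $\mathbf u+\mathbf e$, one feature of each pair cancels. Let $T_d$ consist of these features. Projecting $\mathbf y$ onto $\mathbf u+\mathbf e$ gives
$$f(O\setminus T_d)\ge\frac{(V+\theta)^2}{V+2\theta+\|\mathbf e\|^2}\ge\frac{V^2}{V+\|\mathbf e\|^2}\ge\frac{V}{1+8d/(\lambda K)} .$$
Order $O$ so that $T_1\subset T_2\subset\dots\subset T_{D/2}$ are final segments. For general $1\le d\le K/8<D/2$, round $d$ up to a power of two. □

### Guarantee for Forward Search

**Theorem 4** *There is an absolute constant $c>0$ such that, for every $p\ge1$, every regression instance with $\mathbf A^{\mathsf T}\mathbf A\succeq\lambda I$ has a forward search of width $p$ with ratio $c\lambda^{2/(p+2)}$ on the sizes $k\ge4/\lambda$.*

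*Proof* Put $r=\lambda^{2/(p+2)}$ and $\delta=\lambda/r$. Then $\delta^2=r^p$ and $\delta^3\le\lambda\le\delta$. We may assume that $\delta$ is below a small absolute constant, since otherwise FSS suffices.

We start from a default list and insert selected best subsets just before they are needed. Let $Z$ alternate the entries of the FSS order with those of the doubling list. For $x\ge2$, its first $\lfloor x\rfloor$ entries have value
$$z(x)\ge\max\left\{v(x/16),\ \frac{\lambda x}{8K}v(K)\right\}\qquad(x\le K\le n).\tag{7}$$

*Choosing the insertions.* Call $k$ *steep* if $v(k/32)<r\,v(k)$. Set $a_0=n+1$. At stage $i=1,2,\dots$, call an integer $k\in[4/\lambda,a_{i-1})$ *critical* if it is steep and, when $i>p$, also satisfies $r\,v(k)>8\sigma_{i-p}k$. Stop if there is no critical integer. Otherwise let $t_i$ be the largest one, and define
$$a_i=\min\{k:v(k)\ge r\,v(t_i)\},\qquad w_i=\lceil\delta t_i\rceil,\qquad\sigma_i=\lambda v(t_i)/t_i .$$
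Steepness gives $t_i/32<a_i\le t_i$, and hence $4\le w_i\le64\delta a_i$.

Let $K_i\le n$ maximize $v(K)2^{-K/w_i}$ over the integers $K\ge a_i$. By (6), the ratio $x=K_i/a_i$ satisfies $2^{(x-1)/(64\delta)}\le4x\delta^{-3}$. For small $\delta$, this forces $K_i\le\frac{17}{16}a_i$.

If $i>p$ and $k<a_{i-1}$, repeated use of the definition of $a_j$ gives $v(k)<r^pv(t_{i-p})$. Thus
$$r\,v(k)<\sigma_{i-p}w_{i-p}.\tag{8}$$
In particular, $t_i<w_{i-p}/8$, so
$$w_i+K_i\le2K_i\le4t_i<w_{i-p}/2.\tag{9}$$

In list $i\bmod p$, place $O_{K_i}$ in positions $w_i+1,\dots,w_i+K_i$, ordered as in Lemma 5. By (9), insertions in the same list do not overlap. Fill the remaining positions of each list with the entries of $Z$, in order.

We show that list $i\bmod p$ has value $\Omega(r\,v(k))$ at every size $k\ge4/\lambda$ in $[a_i,a_{i-1})$. At the stopping stage, the range is $k<a_{i-1}$ and there is no insertion.

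*During the insertion.* Suppose $k\le K_i+w_i$. The prefix omits the last $d=K_i+w_i-k\le K_i/8$ entries of the insertion. Put $s=d/w_i$. The choice of $K_i$ gives $v(K_i)\ge2^{s-1}v(k)$. By Lemma 5, the prefix has value at least
$$\frac{2^{s-1}v(k)}{1+1024s/r}=\Omega(r\,v(k)).$$

*The remaining sizes.* After the insertion, the prefix has value at least $v(K_i)\ge r\,v(t_i)$, which settles $k\le t_i$. Every size still to be treated is not critical, and so falls into one of two cases.

- **(A)** $i>p$ and $r\,v(k)\le8\sigma_{i-p}k$.
- **(B)** Case (A) fails and $k$ is not steep. If $i>p$, then (8) gives $k<w_{i-p}$.

Suppose first that $k\le4K_i$, so that $k\le8t_i$. In case (A),
$$r\,v(k)\le64\sigma_{i-p}t_i<8r\,v(t_i)\le8v(K_i).$$
In case (B), $r\,v(k)\le v(k/32)\le v(K_i)$.

Finally, suppose that $k>4K_i$ or that $i$ is the stopping stage. Put $x=k$ if $i\le p$, and $x=\min(k,w_{i-p})$ otherwise. By (9), at least half of the first $x$ positions come from $Z$, so the prefix has value at least $z(x/2)$. In case (A), inequalities (7) and (8) give
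$$z(x/2)\ge\sigma_{i-p}x/16\ge r\,v(k)/128 .$$
In case (B), we have $x=k$ and $z(k/2)\ge v(k/32)\ge r\,v(k)$. □

### Guarantee for Backward Search

**Theorem 5** *For every $p\ge1$ there is $c_p>0$ such that every regression instance with $\mathbf A^{\mathsf T}\mathbf A\succeq\lambda I$ has a backward search of width $p$ with ratio*
$$c_p\,\lambda^{2/(2p+1)}/\log^4(2/\lambda)$$
*on the sizes $k\ge4/\lambda$.*

*Proof* Theorem 4 covers $p=1$, so let $p\ge2$. Put
$$\varepsilon=\lambda^{1/(2p+1)},\qquad r=\varepsilon^2,\qquad L=4\log_2(16/\lambda).$$
Then $r^p=\lambda/\varepsilon$. We may assume $\varepsilon L^4\le1/100$, since FSS handles the remaining values of $\lambda$ after adjusting $c_p$. By (6), we may also assume $v(1)>0$.

*Rounding.* The first *milestone* is $1$. The milestone after $\ell$ is the least size whose optimal value exceeds $2v(\ell)$. For $x\ge1$, let $u(x)=v(\ell)$, where $\ell$ is the largest milestone not exceeding $x$. Then $v/2\le u\le v$, and
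$$u(x')\le\frac{8x'}{\lambda x}u(x)\qquad(1\le x\le x').\tag{10}$$
By (6), an interval $(x/2,x]$ contains at most $L/4$ milestones. The milestones up to $x$ therefore sum to at most $Lx/2$. Let $Z$ list their optimal sets in increasing order of size, followed by blanks.

The search retains the prefixes of one *main list*, obtained by making insertions into $Z$, and at most $p-1$ *side sets*. A side set is the optimal set of a milestone. Once introduced, it is retained at each higher level until the main prefix contains it, at which point we call it *absorbed*. This defines a backward search.

Call level $k$ *regular* if at least half of the first $k$ positions of the main list come from $Z$. At a regular level, the main prefix contains $O_\ell$ for every milestone $\ell\le k/L$.

*Zones.* An integer $t\in[4/\lambda,n]$ is a *cliff* if $u(t/L^2)<r^pu(t)$. For a cliff, (10) gives
$$u(x)<\frac{8L^2x}{\varepsilon t}\,u(t)\qquad(x\ge t).\tag{11}$$
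If $t'>L^2t$ is another cliff, then $u(t')>r^{-p}u(t)$. By (11), $t'/t>\varepsilon^{1-2p}/(8L^2)\ge\varepsilon^{-2}$.

Select the smallest cliff $t$, then the smallest cliff above $L^2t$, and so on. For each selected $t$, put $w=\lceil\varepsilon t\rceil$ and call $[w/L,\,L^2t]$ its *zone*. The zones are disjoint and contain every cliff.

Each zone will receive one insertion, within positions $w+1,\dots,2t$. Thus every level outside the zones is regular. Within a zone, so are the levels up to $w$ and those from $4t$ onward.

*Outside the zones.* Proceed upward through the levels $k\ge4/\lambda$. If no retained set has value at least $r\,u(k)$, introduce the optimal set of the largest milestone not exceeding $k$.

Suppose that $p$ such sets, introduced at levels $k_1<\dots<k_p$, were all unabsorbed at level $k_p$. Regularity would give $k_1>k_p/L$ and
$$r^pu(k_p)>u(k_1/L)\ge u(k_p/L^2).$$
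This would make $k_p$ a cliff, a contradiction. Side sets introduced before a zone are absorbed by its level $w$.

*Inside a zone.* Put $V=u(L^2t)$. For $1\le j\le p$, let $a_j$ be the least size with $u(a_j)\ge r^jV$. These sizes are milestones. The definition of a cliff and (11) give
$$w<t/L^2<a_p\le\dots\le a_1\le t .$$
At a level $k<a_p$ of the zone, the main prefix has value at least
$$u(w/L^2)\ge\frac{\lambda\varepsilon}{8L^4}V=\frac{r^{p+1}V}{8L^4}\ge\frac{r\,u(k)}{8L^4}.$$
For the rest of the zone, there are two cases.

*Case 1: $a_1\ge a_p+w$.* Insert $O_{a_p}$ after position $w$, and introduce $O_{a_j}$ at level $a_j$ for each $j\le p$. These sets give value at least $r\,u(k)$ for $a_p\le k\le L^2t$. The set $O_{a_p}$ is absorbed by level $a_1$, so at most $p-1$ side sets are present at once.

*Case 2: $a_1<a_p+w$.* Let $K$ be the first milestone from $a_1$ onward such that $(K,\min(K+w,L^2t)]$ contains no milestone. The interval $[a_1,L^2t]$ contains at most $1+\log_2(1/r)\le L$ milestones, so $K+w\le a_1+Lw\le2t$.

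Insert $O_K$ after position $w$, ordered as in Lemma 5. For $1\le j\le p-1$, let $a_j'$ be the least size with $u(a_j')\ge r^ju(K)$, and introduce $O_{a_j'}$ at that level. Since $rV\le u(K)\le V$, these levels lie in $[a_p,a_1]$.

From level $a_p$ onward, the number $d$ of inserted entries missing from the main prefix satisfies
$$d\le(L+1)w\le4\varepsilon L^3K\le K/8 .$$
By Lemma 5, the main prefix has value at least $r^pu(K)/(65L^3)$. For $k<a'_{p-1}$, this is at least $r\,u(k)/(65L^3)$.

For $a'_{p-1}\le k\le\min(K+w,L^2t)$, we have $u(k)\le u(K)$, and the sets $O_{a_j'}$ give value at least $r\,u(k)$. At any later level of the zone, the main prefix has value at least $u(K)\ge rV$.

In both cases, the side sets are introduced after level $w$ and absorbed by level $\lceil Lt\rceil$. They are therefore never present together with side sets introduced outside the zone. The width is at most $p$, and the ratio relative to $v$ is at least $r/(16L^4)$. □

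Theorems 3–5 identify both exponents. Since $2/(2p+1)<2/(p+2)$ for $p\ge2$, the advantage of going backward appears as soon as a second model is retained.

## Conclusions

We determined how far the guarantee of [14] can be improved by changing the deletion rule or by retaining more candidates. On sizes $k\ge8\beta$, a suitable single path has ratio $e^{-O(\beta)}$, independent of $n$, and exponential dependence on $\beta$ is necessary even for regression. A fixed ratio requires $\Theta(\beta)$ backward models or $\Theta(\beta\log\beta)$ forward models, and we found both leading constants for large sizes. Under an eigenvalue bound, and again on large sizes, backward width $p$ has the same optimal exponent as forward width $2p-1$.

The impossibility results apply to every stepwise rule of the given direction and width, whatever its running time. The guarantees use best subsets, and we do not claim that ordinary beam search or any polynomial-time rule attains them. We leave open the exact coefficient of $\beta$ in the exponent for fixed $p$, the logarithmic gap in Theorem 5, and the optimal eigenvalue exponents when sizes below $4/\lambda$ must also be served.
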